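# Cone Saddle Points with Convex Images: A Characterization via Curves of Linear Scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under convexity assumptions, Tanaka described weak cone saddle points and, for cones with a compact base, proper ones as Nash equilibria ("semi-saddle points") of pairs of linear scalarizations. We describe the cone saddle points themselves. Let the images of the function be cone-convex, and let the ordering cone be closed, have interior points and admit a strictly positive functional. Then the cone saddle points are exactly the points which satisfy each semi-saddle inequality eventually along a pair of nets of strictly positive functionals. In a payoff space of finite dimension $n\ge2$, continuous curves suffice. Polynomial curves then suffice if and only if the cone satisfies a Hölder condition, and polynomial curves with coefficients in the dual cone suffice if and only if it is polyhedral. The least sufficient degree is $n-1$ for polyhedral cones and $2^{r-1}(n-r)$ for irreducible symmetric cones of rank $r\ge2$. These conditions and degrees remain necessary if only a dense set of saddle values is wanted.

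**Key words.** vector optimization, scalarization, cone saddle points, semi-saddle points, lexicographic order, symmetric cones.

## 1. Introduction

In a two-person game with vector payoffs, each player can weight the criteria and then play a scalar game. Shapley [17] showed that this recovers the equilibria of finite games. Tanaka [19, Thm. 3.2, Cor. 3.4] treated general functions with cone-convex images. He obtained the weak cone saddle points from pairs of nonzero nonnegative functionals and, when the cone has a compact base, the proper ones from pairs of strictly positive functionals.

The cone saddle points themselves lie between these two classes. For them, [19, Thm. 3.2(ii)] requires two cones generated by the images to be open after removal of the origin. The functionals found in its proof are strictly positive, so every point that it covers is already proper, by [19, Cor. 2.5(i)].

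Other results fill this gap only in part. Separation theorems of Kreps–Yan type [16] dispense with the compact base, but concern proper points. The separating functionals of [7] are nonlinear. Lexicographic separation [9], [14] reaches every minimal point of a finite-dimensional convex set, but its later functionals need not be monotone. The closest result known to us is due to Che, Kim, Kojima and Ryan [3]. For the cone $R^n_+$, they show that each Pareto optimum of a closed convex set is reached by successively optimizing at most $n$ nonnegative weighted sums, the last strictly positive. They also express this through positive hyperreal weights.

Our aim is to characterize the cone saddle points by strictly positive linear functionals for general closed cones. A fixed pair of such functionals gives only proper points, so we let the pair move along nets or curves, and we ask how simple the curves can be. The form of [3] turns out to be available exactly for polyhedral cones. We also determine exactly when polynomial curves suffice, and find the least degree for three families of cones.

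For one player, the points obtained from fixed strictly positive functionals are dense among the minimal points of a compact convex set in $R^n$ [1], [8]. We show that this fails for two players, and that every class of curves which misses a saddle point in some game misses an isolated saddle value in another.

Section 2 contains the definitions and the sufficient condition. Section 3 gives the necessary conditions. In Section 4 we construct games with isolated saddle values and deduce the sharpness results.

As in [19], $X$ and $Y$ are nonempty subsets of real Hausdorff locally convex spaces, $Z$ is such a space, $f:X\times Y\to Z$, and $Z_+\subset Z$ is a pointed convex cone with nonempty interior. We put

$$Z_+^*=\{\ell\in Z^*\mid \ell\ge0\text{ on }Z_+\},\qquad Z_+^{*i}=\{\ell\in Z^*\mid \ell>0\text{ on }Z_+\setminus\{0\}\}.$$

**We also assume throughout that $\dim Z\ge2$, that $Z_+$ is closed, and that $Z_+^{*i}\neq\emptyset$.** Fix $e\in\operatorname{int}Z_+$ and $p\in Z_+^{*i}$. In this setting $Z_+$ has a compact base if and only if $n:=\dim Z$ is finite. In that case we use a Euclidean norm and the base $B=\{z\in Z_+\mid p(z)=1\}$.

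## 2. Sufficient conditions for the cone saddle points

Given $(x_0,y_0)\in X\times Y$, write

$$A_1=f(X,y_0)-f(x_0,y_0),\qquad A_2=f(x_0,y_0)-f(x_0,Y).$$

DEFINITION 2.1. (a) The point $(x_0,y_0)$ is a *$Z_+$-saddle point* if $A_i\cap(-Z_+)=\{0\}$ for $i=1,2$. It is a *weak $Z_+$-saddle point* if $A_i\cap(-\operatorname{int}Z_+)=\emptyset$ for $i=1,2$. A $Z_+$-saddle point is *proper* if the closed contingent cone of each $A_i+Z_+$ at $0$ meets $-Z_+$ only at $0$. The three sets of points are denoted by $S$, $S^w$ and $S^p$.

(b) The function $f$ has *convex images at* $(x_0,y_0)$ if both sets $A_i+Z_+$ are convex. It has *convex images* if this holds at every point.

Condition (b) is the convexity hypothesis of [19, Thm. 3.2]. It holds if $X$ and $Y$ are convex and $f$ is $Z_+$-(convex-concave), that is, convex in $x$ and concave in $y$ for the order given by $Z_+$.

DEFINITION 2.2. (a) A *weight net* is a net $(w_\alpha)$ in $Z_+^{*i}$. A *weight curve* is a continuous map $t\mapsto w_t$ from $(0,1]$ to $Z_+^{*i}$, regarded as a net as $t\downarrow0$. It is *polynomial* if $w_t$ is a polynomial in $t$ with coefficients in $Z^*$.

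(b) A weight net *supports* $A\subset Z$ if, for each $a\in A$, we have $w_\alpha(a)\ge0$ eventually.

(c) The point $(x_0,y_0)$ is an *eventual semi-saddle point* of a pair $(w^1,w^2)$ of weight nets if $w^i$ supports $A_i$ for $i=1,2$.

For curves, (c) says that for each $x\in X$ and $y\in Y$,

$$w^1_t(f(x_0,y_0))\le w^1_t(f(x,y_0)),\qquad w^2_t(f(x_0,y_0))\ge w^2_t(f(x_0,y))$$

for all sufficiently small $t$. Constant curves give the semi-saddle points of [19].

THEOREM 2.3. *An eventual semi-saddle point of a pair of weight nets is a $Z_+$-saddle point.*

PROOF. Every member of $Z_+^{*i}$ is negative on $-Z_+\setminus\{0\}$. Hence a supported set contains no point of $-Z_+\setminus\{0\}$. □

REMARK 2.4. A weight curve $\sum_{k=0}^d t^k\ell_k$ supports a set $A\ni0$ exactly when $0$ survives the successive minimization of $\ell_0,\dots,\ell_d$ over $A$. Here $\ell_d$ may be replaced by the strictly positive sum $\ell_0+\dots+\ell_d$. Thus the characterization in [3] corresponds to polynomial curves with coefficients in $Z_+^*$.

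## 3. Necessary conditions for the cone saddle points

Call $A\subset Z$ *admissible* if $A\cap(-Z_+)=\{0\}$ and $A+Z_+$ is convex. At a $Z_+$-saddle point with convex images, both $A_i$ are admissible. It therefore suffices to support one admissible set $A$ at a time. Put

$$K=\{s(a+c)\mid s\ge0,\ a\in A,\ c\in Z_+\},\qquad \Lambda=K\cap(-K).$$

Then $K$ is a convex cone containing $A$ and $Z_+$, and $K\cap(-Z_+)=\{0\}$. Consequently,

$$\Lambda\cap Z_+=\{0\},\qquad\text{and}\qquad u,v\in K,\ u+v\in-K\ \Longrightarrow\ u,v\in\Lambda. \tag{1}$$

We write $\Lambda_i$ for the subspace $\Lambda$ belonging to $A_i$.

DEFINITION 3.1. Let $n<\infty$, and let $\ell_1,\dots,\ell_m\in Z^*$ be linearly independent. Put $L_0=Z$ and $L_j=L_{j-1}\cap\ker\ell_j$. The list is a *flag* if $\ell_j\ge0$ on $Z_+\cap L_{j-1}$ for all $j$, and

$$Z_+\cap L_m=\{0\}\ne Z_+\cap L_{m-1}.$$

Let $H^+$ consist of those $z\notin L_m$ for which the first nonzero number $\ell_j(z)$ is positive. The *cone of the flag* is $H=H^+\cup L_m$.

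Both $H$ and $H^+$ are convex. Moreover $Z_+\setminus\{0\}\subset H^+$ and $H^+\cap(-H)=\emptyset$. Flags are facial reduction sequences in the sense of Borwein and Wolkowicz [2].

The next two lemmas are classical in substance. The first is lexicographic separation [9], [14], and the second is a variant of Klee's separation of cones [10].

LEMMA 3.2. *If $n<\infty$, every admissible set lies in the cone of some flag.*

PROOF. As long as $Z_+\cap L_{j-1}\ne\{0\}$, the convex cone $K\cap L_{j-1}$ is not all of $L_{j-1}$. Hence some $\ell_j\in Z^*$ is nonnegative on it and does not vanish identically on $L_{j-1}$. The process stops after at most $n$ steps, with $K\subset H$. □

LEMMA 3.3. *Let $L\subset Z$ be a finite-dimensional subspace with $L\cap Z_+=\{0\}$. Then $L+Z_+$ is closed. If $Q$ is a compact convex set, possibly empty, disjoint from $L-Z_+$, then some $w\in Z_+^{*i}$ vanishes on $L$ and is positive on $Q$.*

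PROOF. By Dieudonné's theorem [4], the difference of two closed convex sets is closed if one is locally compact and their recession cones meet only at $0$. This gives the first assertion.

The restrictions of the members of $Z_+^*$ to $L$ form a convex cone in $L^*$. This cone is all of $L^*$. Otherwise some nonzero $z\in L$ would satisfy $\ell(z)\ge0$ for all $\ell\in Z_+^*$, and would lie in $Z_+$. So there is $\ell'\in Z_+^*$ with $p+\ell'=0$ on $L$.

If $Q$ is empty, take $w=p+\ell'$. Otherwise, strong separation of $Q$ from $L-Z_+$ gives $\ell\in Z_+^*$ with $\ell=0$ on $L$ and $\min_Q\ell>0$. Take $w=\ell+\varepsilon(p+\ell')$ with small $\varepsilon>0$. □

THEOREM 3.4. *Let $(x_0,y_0)$ be a $Z_+$-saddle point at which $f$ has convex images.*

(i) *It is an eventual semi-saddle point of a pair of weight nets.*

(ii) *If $n<\infty$, the nets can be taken to be weight curves.*

(iii) *They can also be taken to be weight curves if $A_1,A_2$ are compact and $\Lambda_1,\Lambda_2$ are finite-dimensional. This holds, whatever the dimension of $Z$, if $X$ and $Y$ are finite-dimensional compact convex sets and $f$ is continuous and $Z_+$-(convex-concave).*

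PROOF. (i) For a finite set $G\subset A$, put $L=\operatorname{span}(G\cap\Lambda)$ and $Q=\operatorname{conv}(G\setminus\Lambda)$. By (1), $L\cap Z_+=\{0\}$ and $Q$ misses $-K\supset L-Z_+$. Lemma 3.3 gives $w_G\in Z_+^{*i}$ which is nonnegative on $G$. The net $(w_G)$, directed by inclusion, supports $A$.

(ii) Take a flag with $A\subset H$. The compact convex sets

$$Q_k=\operatorname{conv}\bigcup_{j=1}^m\{z\in L_{j-1}\mid \ell_j(z)\ge1/k,\ \|z\|\le k\}$$

increase to $H^+$ and miss $L_m-Z_+\subset-H$. By Lemma 3.3, choose $w_{1/k}\in Z_+^{*i}$ vanishing on $L_m$ and positive on $Q_k$. Affine interpolation between the points $1/k$ gives a weight curve supporting $H$.

(iii) Let $P=\{\ell\in Z_+^*\mid \ell=0\text{ on }\Lambda\}$. Since $\Lambda-Z_+$ is closed, a vector lies in it exactly when all members of $P$ are nonpositive there. In particular, the common kernel of $P$ is $\Lambda$.

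We claim that for each compact $Q\subset A\setminus\Lambda$, some member of $P$ is positive on $Q$. Suppose not. Separating $P|_Q$ from the open cone of positive functions in $C(Q)$, we get a Radon probability measure $\mu$ on $Q$ with

$$\int\ell\,d\mu\le0\qquad(\ell\in P).$$

Choose $b\in\operatorname{supp}\mu$ and $\ell_0\in P$ with $\ell_0(b)\neq0$. Let $U$ be the set on which $\ell_0$ has the sign of $\ell_0(b)$, and let $\nu_1$ be the normalized restriction of $\mu$ to $U$. With $\lambda=\mu(U)/2$, we have $\mu=\lambda\nu_1+(1-\lambda)\nu_2$ for a probability measure $\nu_2$.

There are $a_i\in A$ with $\ell(a_i)\le\int\ell\,d\nu_i$ for all $\ell\in Z_+^*$. Indeed, for finitely supported measures this follows from the convexity of $A+Z_+$, and it passes to weak* limits because $A$ is compact. Then $\lambda a_1+(1-\lambda)a_2\in\Lambda-Z_+$, so $a_1,a_2\in\Lambda$ by (1). Thus both integrals $\int\ell_0\,d\nu_i$ are nonnegative, while their weighted sum is nonpositive. Hence $\int\ell_0\,d\nu_1=0$, contrary to the choice of $U$. This proves the claim.

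The gauge of $(e-Z_+)\cap(Z_+-e)$ is a continuous norm on $Z$. Let $Q_k$ be the compact set of points of $A$ at distance at least $1/k$ from $\Lambda$ in this norm. These sets increase to $A\setminus\Lambda$. Take a member of $P$ which is positive on $Q_k$, and add a small multiple of a member of $P\cap Z_+^{*i}$, which exists by Lemma 3.3. Then interpolate as in (ii).

For the last assertion, put $g=f(\cdot,y_0)-f(x_0,y_0)$. If $g(x_1),g(x_2)\in\Lambda_1$ and $0<\lambda<1$, then

$$\lambda g(x_1)+(1-\lambda)g(x_2)=g(\lambda x_1+(1-\lambda)x_2)+c,\qquad c\in Z_+.$$

By (1), $c=0$. So $g^{-1}(\Lambda_1)$ is convex and $g$ is affine on it. Again by (1), $A_1\cap\Lambda_1$ spans $\Lambda_1$. Therefore $\dim\Lambda_1\le\dim X$, and likewise $\dim\Lambda_2\le\dim Y$. □

REMARK 3.5. Nets cannot always be replaced by curves. Let $Z=R\times R\times l^2$ and $Z_+=\{(a,b,u)\mid a\ge(b^2+\|u\|^2)^{1/2}\}$. Define a compact operator $T:l^2\to Z$ by

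$$T\xi=\Big(\sum_k\xi_k/k,\ \sum_k\xi_k/k,\ (\xi_k/k^2)_k\Big).$$

The image $A$ of the closed unit ball is compact, symmetric and admissible. If a weight curve supported $A$, the kernels of the functionals $w_{1/k}\circ T$ would cover $l^2$. By Baire's theorem, one of these functionals would be zero. This is impossible, because $(1,1,0)\in Z_+$ lies in the closure of the range of $T$.

For the rest of the paper, $n<\infty$.

DEFINITION 3.6. (a) The cone $Z_+$ is *Hölderian* if, for every subspace $L$ and every $\ell\in Z^*$ which is nonnegative on $Z_+\cap L$, there are $\kappa,\theta>0$ such that

$$\ell(z)\ge-\kappa\operatorname{dist}(z,L)^\theta\qquad(z\in Z_+,\ \|z\|\le1). \tag{2}$$

It is *uniformly Hölderian* if one exponent $\theta$ serves for all $L$ and $\ell$.

(b) Let $n\ge3$ and $q>1$. The cone has *contact order* $q$ if

$$\inf_{z\in B\setminus\{c\}}\frac{\ell(z)}{\|z-c\|^q}>0$$

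whenever $\ell\in Z_+^*\setminus\{0\}$ vanishes at $c\in B$, and if for some such pair the quotient is bounded along a sequence in $B\setminus\{c\}$ tending to $c$.

(c) The cone is *irreducible symmetric of rank* $r$ if it is the cone of squares of a simple Euclidean Jordan algebra of rank $r$.

Examples of (c) are the Lorentz cones with $n\ge3$, of rank $2$, and the cones of positive semidefinite $r\times r$ matrices. In case (c) we identify $Z^*$ with $Z$ by the trace inner product. We use the following facts from [6, Chs. III, IV].

- **(J1)** For an idempotent $u$, the space $Z(u)=\{z\mid u\circ z=z\}$ is a Euclidean Jordan algebra with self-dual cone $Z_+\cap Z(u)$. Let $v$ lie in this cone, and let $c$ be its support, that is, the sum of its spectral idempotents for nonzero eigenvalues. Then $Z_+\cap Z(u)\cap v^\perp=Z_+\cap Z(u-c)$.
- **(J2)** Let $c_1,\dots,c_m$ be orthogonal idempotents whose sum is the unit. At most $r$ of them are nonzero. They give an orthogonal Peirce decomposition $Z=\bigoplus_{a\le b}Z_{ab}$, where $Z(c_j+\dots+c_m)=\bigoplus_{j\le a\le b}Z_{ab}$, and $Z_{ab}=\{0\}$ if $c_a=0$ or $c_b=0$. For positive numbers $\lambda_a$, multiplication of each $Z_{ab}$ by $\lambda_a\lambda_b$ is an automorphism of $Z_+$.
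- **(J3)** There is such a system with $m=r$, $Z_{aa}=Rc_a$ and all $Z_{ab}\neq\{0\}$.

The doubling of exponents in part (iv) below comes from Khachiyan's example in semidefinite programming, whose relation to facial reduction was worked out by Pataki and Touzov [15]. It also underlies the error bounds of Sturm [18] and Lourenço [13].

THEOREM 3.7. *Let $n<\infty$, and let $(x_0,y_0)$ be a $Z_+$-saddle point at which $f$ has convex images. In each of the following cases it is an eventual semi-saddle point of a pair of polynomial weight curves.*

(i) *$Z_+$ is polyhedral. The curves can be chosen with coefficients in $Z_+^*$ and degree at most $n-1$.*

(ii) *$Z_+$ is Hölderian. If (2) always holds with $\theta=1/q$, where $q\ge2$ is an integer, degree at most $q^{n-2}$ suffices.*

(iii) *$Z_+$ has contact order $q$. Degree at most $\lceil q(n-2)\rceil$ suffices.*

(iv) *$Z_+$ is irreducible symmetric of rank $r\ge2$. Degree at most $2^{r-1}(n-r)$ suffices.*

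PROOF. By Lemma 3.2, it is enough to support the cone $H$ of a flag. If $m=1$, the constant curve $\ell_1$ does so. Let $m\ge2$.

For integers $D_1>\dots>D_m=0$ and constants $\gamma_j>0$, put

$$\omega_j=\gamma_jt^{-D_j},\qquad w_t=t^{D_1}\sum_{j=1}^m\omega_j\ell_j. \tag{3}$$

This polynomial has degree $D_1$, and it is eventually nonnegative at each point of $H$. It remains to choose the data so that $\sum\omega_j\ell_j\in Z_+^{*i}$ for $0<t\le1$.

(i) By Farkas' lemma, $\ell_j\in Z_+^*+\operatorname{span}(\ell_1,\dots,\ell_{j-1})$. We may therefore assume $\ell_j\in Z_+^*$ without changing $H$ or the spaces $L_j$. Take $D_j=m-j$ and $\gamma_j=1$. Strict positivity follows from $Z_+\cap L_m=\{0\}$.

(ii) The set $\Sigma=\{z\in Z_+\mid\max_{i\le m}|\ell_i(z)|=1\}$ is compact and generates $Z_+$. Apply (2) to the pairs $(L_{j-1},\ell_j)$. We obtain $\kappa>0$ and an integer $q\ge2$, the given one in the uniform case, such that

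$$\ell_j(z)\ge-\kappa\max_{i<j}|\ell_i(z)|^{1/q}\qquad(z\in\Sigma,\ 2\le j\le m).$$

Choose $0<\eta<\min\{1,1/(\kappa m)\}$, and put

$$D_j=q^{m-1-j}\ \ (j<m),\qquad\gamma_m=1,\qquad\gamma_{j-1}=(\gamma_j/\eta)^q.$$

Then $\omega_1\ge\dots\ge\omega_m=1$ and $\omega_j\le\eta\,\omega_{j-1}^{1/q}$. For $z\in\Sigma$, let $M=\max_i\omega_i|\ell_i(z)|$, so that $M\ge1$. We have $\ell_1(z)\ge0$ and

$$\omega_j\ell_j(z)\ge-\kappa\eta M^{1/q}>-M/m\qquad(j\ge2).$$

Hence one term of $\sum\omega_j\ell_j(z)$ equals $M$, and the sum is positive.

(iii) The functional $\ell_1$ vanishes at exactly one point $c\in B$. Hence $\ell_j(c)=0$ for $j<m$, and $\ell_m(c)>0$. Take $D_1=\lceil q(n-2)\rceil$, and take $D_j=m-j$ and $\gamma_j=1$ for $j\ge2$. For $z\in B$, put $\sigma=t^{-(m-2)}\|z-c\|$. There are $\alpha,\beta>0$, independent of $z$, $t$ and $\gamma_1$, such that

$$\sum_j\omega_j\ell_j(z)\ge\gamma_1\alpha\sigma^q-\beta\sigma+\ell_m(c).$$

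For large $\gamma_1$, the right side is positive for all $\sigma\ge0$.

(iv) Let $u_0$ be the unit. Suppose that $Z_+\cap L_{j-1}=Z_+\cap Z(u_{j-1})$. By (J1), the orthogonal projection $v_j$ of $\ell_j$ onto $Z(u_{j-1})$ lies in $Z_+$. Let $c_j$ be its support, possibly zero, and put $u_j=u_{j-1}-c_j$. Then $Z_+\cap L_j=Z_+\cap Z(u_j)$.

The $c_j$ are orthogonal idempotents with sum $u_0$, and $c_m\ne0$. The element $v=\sum v_j$ has only positive eigenvalues, so $v\in\operatorname{int}Z_+$. By (J2),

$$\ell_j-v_j\in\bigoplus_{a<j,\ a\le b}Z_{ab}.$$

Put $D_{m-1}=1$. For $j\le m-2$, put

$$D_j=2D_{j+1}\ \text{ if }c_j\ne0,\qquad D_j=D_{j+1}+1\ \text{ if }c_j=0.$$

Let $\gamma_m=1$ and $\gamma_{j-1}=(\gamma_j/\eta)^2$, where $0<\eta<1$. Then $\omega_1\ge\dots\ge\omega_m=1$.

Apply the automorphism of (J2) with $\lambda_a=\omega_a^{-1/2}$. It sends $\sum\omega_j\ell_j$ to

$$v+\sum_j\ \sum_{a<j,\ a\le b}\frac{\omega_j}{\sqrt{\omega_a\omega_b}}\,(\ell_j)_{ab}.$$

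A nonzero term of the double sum has $c_a\ne0$ and $a<m$, so $D_a\ge2D_{a+1}$. Its scalar factor is therefore at most $\omega_{a+1}/\sqrt{\omega_a}\le\eta$. For small $\eta$, it follows that $\sum\omega_j\ell_j\in\operatorname{int}Z_+=Z_+^{*i}$ for all $t\in(0,1]$.

Finally, let $k$ be the number of doublings in the recursion. Then $k\le r-1$, because $c_m\ne0$, and $D_1\le2^k(m-1-k)$. The expression $2^k(n-1-k)$ is nondecreasing on the integers $0\le k\le n-2$, and $r-1\le n-2$. Hence $D_1\le2^{r-1}(n-r)$. □

For a class $\mathcal W$ of weight curves, let $S_{\mathcal W}$ be the set of eventual semi-saddle points of pairs from $\mathcal W$. Write $S_d$ for this set when $\mathcal W$ consists of the polynomial weight curves of degree at most $d$.

COROLLARY 3.8. *If $Z_+$ is semialgebraic, there is an integer $d$, depending only on $Z_+$, such that*

$$S^p=S_0\subset S_1\subset\dots\subset S_d=S$$

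*for every $f$ with convex images. The function $f$ need not be semialgebraic.*

PROOF. The first equality is [19, Cor. 3.4]. For the last, consider

$$\psi(L,\ell,s)=\max\{-\ell(z)\mid z\in Z_+,\ \|z\|\le1,\ \operatorname{dist}(z,L)\le s\},$$

where $L$ is represented by its orthogonal projection. This function is semialgebraic. By the uniform growth theorem [5, Sect. 4], there is a finite set of exponents such that each $\psi(L,\ell,\cdot)$ either vanishes for small $s>0$ or is asymptotic, as $s\downarrow0$, to a nonzero multiple of $s^\rho$ with $\rho$ in that set. If $\ell\ge0$ on $Z_+\cap L$, then $\psi\to0$ by compactness, so $\rho>0$. Thus $Z_+$ is uniformly Hölderian, and Theorems 2.3 and 3.7(ii) apply. □

## 4. Existence theorems for isolated cone saddle points

We now show that every flag occurs at a saddle point whose value cannot be approached by other saddle values. Recall that $2\le n<\infty$.

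THEOREM 4.1. *Let $H$ be the cone of a flag. There are finite-dimensional compact convex sets $X,Y$, a quadratic $Z_+$-(convex-concave) function $f$, and a point $(x_0,y_0)\in S$ with the following properties.*

(i) *The set $A_1$ generates the cone $H$.*

(ii) *Some neighborhood of $f(x_0,y_0)$ contains the value of no other weak $Z_+$-saddle point.*

PROOF. For $j\le m$, take a closed ball of $L_{j-1}$ tangent to $L_j$ at $0$, on the side where $\ell_j\ge0$. Take also a closed ball of $L_m$ centered at $0$. Choose all of them inside the unit ball, and let $A$ be the convex hull of their union. Then $A$ is compact and generates $H$.

We have $\ell_1(e)>0$, and $Z_+$ is the convex hull of its boundary. Hence some boundary point $c$ of $Z_+$ satisfies $\ell_1(c)>\ell_1(e)$. Define

$$X=\{(s,z)\in[0,1]\times A\mid\|z\|\le s\},\qquad Y=[0,1/2],$$

$$f((s,z),y)=z+y\big((1-s)c+se\big)-y^2e.$$

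This function is affine in $(s,z)$ and $Z_+$-concave in $y$.

Put $x_0=(0,0)$ and $y_0=0$. Then $A_1=A$, which meets $-Z_+$ only at $0$. For $y>0$ we have $f(x_0,y)=y(c-ye)\notin Z_+$, since $c$ is a boundary point. So $(x_0,y_0)\in S$, and (i) holds.

Every weak saddle point satisfies $s\le2y$. Otherwise $y<1/2$, and for small $h>0$,

$$f(x,y+h)-f(x,y)=h\big((1-s)c+(s-2y-h)e\big)\in\operatorname{int}Z_+.$$

Moreover, $\ell_1(f(x,y))\ge y\,\ell_1(e)/2$ on all of $X\times Y$.

Let $((s_k,z_k),y_k)$ be weak saddle points whose values tend to $0$. The two inequalities give $y_k\to0$, $s_k\to0$ and $z_k\to0$. Suppose that $y_k>0$ along a subsequence. By [19, Thm. 3.2(iii)], the point $(s_k,z_k)$ minimizes $z_k^*\circ f(\cdot,y_k)$ for some $z_k^*\in Z_+^*$ of norm one. Pass to a further subsequence with $z_k^*\to z^*$.

The limit $z^*$ is nonnegative on $A$, hence on the half-space $\{\ell_1>0\}$. It is therefore a positive multiple of $\ell_1$. For large $k$, replacing $s_k$ by $1$ changes the scalarized payoff by

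$$y_k(1-s_k)\,z_k^*(e-c)<0,$$

a contradiction. Thus eventually $y_k=0$, and then $s_k=0$ and $z_k=0$. This proves (ii). □

COROLLARY 4.2. *For a class $\mathcal W$ of weight curves, the following are equivalent.*

(a) *$S_{\mathcal W}=S$ for every $f$ with convex images.*

(b) *$f(S_{\mathcal W})$ is dense in $f(S)$ for every quadratic $Z_+$-(convex-concave) function $f$ on a product of finite-dimensional compact convex sets.*

(c) *The cone of every flag is supported by a member of $\mathcal W$.*

PROOF. Theorem 2.3 gives $S_{\mathcal W}\subset S$, so (c) implies (a) by Lemma 3.2. Clearly (a) implies (b). If (b) holds, the point of Theorem 4.1 belongs to $S_{\mathcal W}$. A member of $\mathcal W$ then supports $A_1$, and hence $H$. □

We call such a class *complete*. Let $d(Z_+)$ be the least $d$ for which the polynomial weight curves of degree at most $d$ form a complete class, with $d(Z_+)=\infty$ if there is none.

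LEMMA 4.3. *If a polynomial weight curve $w$ supports the cone of a flag, then*

$$w_t=\sum_{j=1}^m\phi_j(t)\ell_j,$$

*where each $\phi_j$ is a polynomial with lowest term $\alpha_jt^{d_j}$, $\alpha_j>0$, and $d_1<\dots<d_m$.*

PROOF. The cone contains the subspace $L_m$, so $w_t$ vanishes on $L_m$ identically in $t$. This gives the expansion. Evaluation at a nonzero point of $Z_+\cap L_{m-1}$ shows that $\phi_m>0$ on $(0,1]$.

Choose $b_j\in Z$ with $\ell_i(b_j)=\delta_{ij}$. For every $N$ and $j<m$, we have $b_j-Nb_{j+1}\in H$. Hence $\phi_j(t)\ge N\phi_{j+1}(t)$ for small $t$. The assertion follows by downward induction on $j$. □

THEOREM 4.4. *Let $2\le n<\infty$.*

(i) *The polynomial weight curves form a complete class if and only if $Z_+$ is Hölderian. Moreover, $d(Z_+)<\infty$ if and only if $Z_+$ is uniformly Hölderian.*

(ii) *The polynomial weight curves with coefficients in $Z_+^*$ form a complete class if and only if $Z_+$ is polyhedral.*

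(iii) *We always have $d(Z_+)\ge n-1$, with equality if $Z_+$ is polyhedral.*

(iv) *If $Z_+$ has contact order $q$, then $d(Z_+)=\lceil q(n-2)\rceil$.*

(v) *If $Z_+$ is irreducible symmetric of rank $r\ge2$, then $d(Z_+)=2^{r-1}(n-r)$.*

PROOF. Theorem 3.7 gives the "if" parts and the upper bounds. We prove the converses.

(i) Let $\ell\ge0$ on $Z_+\cap L$. If $\ell$ vanishes on $L$, or if $Z_+\cap L=\{0\}$, then (2) holds with $\theta=1$. Otherwise, consider the admissible set $\{0\}\cup\{z\in L\mid\ell(z)>0\}$. By completeness and Lemma 3.2, it is supported by a polynomial weight curve $w$.

The restriction of $w_t$ to $L$ is nonzero. Its lowest nonzero coefficient is nonnegative on the half-space $\{z\in L\mid\ell(z)>0\}$. Thus its lowest term is $\alpha t^k\ell|_L$, with $\alpha>0$ and $k\le\deg w$. Let $z\in Z_+$, $\|z\|\le1$ and $\delta=\operatorname{dist}(z,L)>0$. Comparing $z$ with its projection onto $L$, we get

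$$0\le w_t(z)\le\alpha t^k\ell(z)+\beta(t^{k+1}+\delta)\qquad(0<t\le1),$$

where $\beta$ is a constant. The choice $t=\delta^{1/(k+1)}$ gives (2) with $\theta=1/(k+1)$. If $d(Z_+)<\infty$, the exponent $1/(d(Z_+)+1)$ therefore serves in all cases.

(ii) Put $P=Z_+^*$. We first show that $P+R\ell_1$ is closed for every $\ell_1\in P$. This is clear if $\ell_1$ is zero or strictly positive. Otherwise, let $\ell_2\notin R\ell_1$ lie in the closure of $P+R\ell_1$. Then $\ell_2\ge0$ on $Z_+\cap L_1$, so either $(\ell_1,\ell_2)$ or $(\ell_1,\ell_2,p)$ is a flag. Support its cone by a curve with coefficients in $P$. By Lemma 4.3, the coefficient of $t^{d_2}$ is $\beta\ell_1+\alpha_2\ell_2$ with $\alpha_2>0$. Hence $\ell_2\in P+R\ell_1$.

A closed convex cone $P$ with this property is polyhedral. This criterion goes back to Klee [11], and we include a proof by induction on the dimension. After factoring out the lineality space, we may assume that $P$ has a compact base. Let $u$ lie in the base, and put $T=P+Ru$. The closed cone $T$ has the same property, because $T+Rv=P+R(u+v)$ for $v\in P$. It contains a line, so it is polyhedral by induction.

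Since $T$ is generated by $P-u$, its finitely many generators can be taken in $P-u$. Thus $P$ agrees with $u+T$ near $u$. If $v\neq u$ is a point of the base close to $u$, then $2v-u$ also lies in the base, so $v$ is not extreme. By compactness, the base has finitely many extreme points. Hence $P$ is polyhedral, and so is $Z_+$.

In the remaining parts we construct a flag of length $n$, and let $w$ be any polynomial weight curve supporting its cone. In the notation of Lemma 4.3, put $D_j=d_n-d_j$. Then

$$\deg w\ge D_1,\qquad D_j\ge n-j. \tag{4}$$

(iii) Let $c$ be a point of $B$ of largest norm. The functional $\ell_1=\|c\|^2p-\langle c,\cdot\rangle$ is nonnegative on $B$ and vanishes there only at $c$. Extend it to a basis $\ell_1,\dots,\ell_{n-1}$ of the annihilator of $c$, and put $\ell_n=p$. This is a flag, and (4) gives the bound.

(iv) Take $\ell_1$, $c$ and a sequence $z_k\to c$ as in the last clause of Definition 3.6(b). Put $\delta_k=\|z_k-c\|$. We may assume that $(z_k-c)/\delta_k\to v$. Then $\ell_1(v)=p(v)=0$, so $v$ and $c$ are linearly independent. Extend $\ell_1$ to a basis $\ell_1,\dots,\ell_{n-1}$ of the annihilator of $c$ with $\ell_2(v)=-1$, and put $\ell_n=p$. This is a flag.

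The terms of $w_t(z_k)$ with $3\le j\le n-1$ are $O(t^{d_2+1}\delta_k)$. Hence there are $\alpha,\beta>0$ such that, for small $t$ and large $k$,

$$0<w_t(z_k)\le\beta t^{d_1}\delta_k^q-\alpha t^{d_2}\delta_k+\beta t^{d_n}.$$

Define $t_k\to0$ by $\alpha\delta_k=2\beta t_k^{D_2}$. Substitution gives $t_k^{d_n}=O(t_k^{d_1+qD_2})$. Therefore $D_1\ge qD_2\ge q(n-2)$.

(v) Take $c_1,\dots,c_r$ as in (J3), and unit vectors $h_j\in Z_{jr}$ for $j<r$. Put

$$\ell_1=c_1,\qquad\ell_j=c_j+h_{j-1}\ \ (2\le j\le r-1),\qquad\ell_r=h_{r-1},\qquad\ell_n=c_r.$$

Choose $\ell_{r+1},\dots,\ell_{n-1}$ so that $\ell_r,\dots,\ell_{n-1}$ is a basis of $\bigoplus_{a<b}Z_{ab}$.

Since $h_{j-1}$ is orthogonal to $Z(c_j+\dots+c_r)$, (J1) gives inductively

$$Z_+\cap L_j=Z_+\cap Z(c_{j+1}+\dots+c_r)\qquad(j\le r-1),$$

with $\ell_j\ge0$ on $Z_+\cap L_{j-1}$. The last of these cones is the ray through $c_r$. On this ray $\ell_r,\dots,\ell_{n-1}$ vanish, while $\ell_n(c_r)>0$. So the list is a flag.

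The diagonal part of $w_t$ is $\sum_{j<r}\phi_j(t)c_j+\phi_n(t)c_r$, and its coefficients are positive. Use (J2) to scale them all to $1$. The result lies in the compact set $\{z\in Z_+\mid\operatorname{tr}z=r\}$. Hence, for a constant $\beta$,

$$\langle w_t,h_j\rangle^2\le\beta\,\phi_j(t)\phi_n(t)\qquad(j<r).$$

Now $\langle w_t,h_j\rangle$ equals $\phi_{j+1}(t)$ plus a linear combination of the $\phi_i(t)$ with $i>r$. Its order at $0$ is thus exactly $d_{j+1}$. It follows that $2d_{j+1}\ge d_j+d_n$, that is, $D_j\ge2D_{j+1}$ for $j<r$. By (4),

$$\deg w\ge D_1\ge2^{r-1}D_r\ge2^{r-1}(n-r).\qquad\square$$

REMARK 4.5. (a) For real positive semidefinite $r\times r$ matrices, $r\ge2$, we get $d(Z_+)=2^{r-2}r(r-1)$. For $r=2,3,4$, this is $2$, $12$ and $48$.

(b) For $n\ge3$ and $1<\rho<\infty$, the cone $\{(s,u)\in R\times R^{n-1}\mid s\ge\|u\|_\rho\}$ has contact order $\max\{\rho,2\}$. The lower estimate is the uniform convexity of the $l^\rho$ norm with this exponent. The order is attained at a coordinate vector if $\rho\ge2$, and at a unit vector with no zero coordinate if $\rho<2$. So $d(Z_+)$ takes arbitrarily large finite values already for $n=3$.

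(c) The exponential cone $\operatorname{cl}\{(a,b,c)\mid b>0,\ c\ge be^{a/b}\}$ is not Hölderian; compare [12]. To see this, take $L=\{c=0\}$, $\ell=-b$, and the points $\frac12(-1,b,be^{-1/b})$ with $b\downarrow0$. For this cone the continuous weight curves form a complete class, but the polynomial ones do not.

## 5. Conclusions

For functions with convex images, and closed cones with interior points and a strictly positive functional, we have characterized the whole set $S$ by linear scalarization. The openness condition of [19] is removed. In exchange, the functionals vary and each inequality holds eventually. Theorem 4.1 shows that fixed strictly positive functionals cannot in general recover even a dense set of saddle values.

In finite dimensions, we have identified the cones for which polynomial curves suffice and those to which the form of [3] extends. We have found the exact degree for polyhedral cones, cones with a contact order, and irreducible symmetric cones. For general semialgebraic cones we have proved only that the degree is finite. In infinite dimensions, our condition for replacing nets by curves is only sufficient.

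## References

[1] K. J. Arrow, E. W. Barankin and D. Blackwell, *Admissible points of convex sets*, Contributions to the Theory of Games II, Princeton University Press, 1953, 87-91.

[2] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83(1981), 495-530.

[3] Y.-K. Che, J. Kim, F. Kojima and C. T. Ryan, *"Near" weighted utilitarian characterizations of Pareto optima*, Econometrica, 92(2024), 141-165.

[4] J. Dieudonné, *Sur la séparation des ensembles convexes*, Math. Ann., 163(1966), 1-3.

[5] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84(1996), 497-540.

[6] J. Faraut and A. Korányi, *Analysis on symmetric cones*, Clarendon Press, Oxford, 1994.

[7] C. Gerth and P. Weidner, *Nonconvex separation theorems and some applications in vector optimization*, J. Optim. Theory Appl., 67(1990), 297-320.

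[8] R. Hartley, *On cone-efficiency, cone-convexity and cone-compactness*, SIAM J. Appl. Math., 34(1978), 211-222.

[9] M. Hausner and J. G. Wendel, *Ordered vector spaces*, Proc. Amer. Math. Soc., 3(1952), 977-982.

[10] V. Klee, *Separation properties of convex cones*, Proc. Amer. Math. Soc., 6(1955), 313-318.

[11] V. Klee, *Some characterizations of convex polyhedra*, Acta Math., 102(1959), 79-107.

[12] S. B. Lindstrom, B. F. Lourenço and T. K. Pong, *Error bounds, facial residual functions and applications to the exponential cone*, Math. Programming, 200(2023), 229-278.

[13] B. F. Lourenço, *Amenable cones: error bounds without constraint qualifications*, Math. Programming, 186(2021), 1-48.

[14] J. E. Martínez-Legaz, *Lexicographical order, inequality systems and optimization*, Lecture Notes in Control and Information Sciences, No.59, Springer-Verlag, 1984, 203-212.

[15] G. Pataki and A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, SIAM J. Optim., 34(2024), 977-1005.

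[16] D. B. Rokhlin, *The Kreps-Yan theorem for $L^\infty$*, Int. J. Math. Math. Sci., 2005, No.17, 2749-2756.

[17] L. S. Shapley, *Equilibrium points in games with vector payoffs*, Naval Res. Logist. Quart., 6(1959), 57-61.

[18] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10(2000), 1228-1248.

[19] T. Tanaka, *A characterization of generalized saddle points for vector-valued functions via scalarization*, Nihonkai Math. J., 1(1990), 209-227.
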